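# Recognizing Bounded Variability in Metric Temporal Logic: Exact Degrees and a Decidable Fragment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furia and Spoletini asked how hard it is to tell whether all models of a Metric Temporal Logic (MTL) formula have bounded variability. We determine the exact degree of this problem for future MTL over dense-time timed words, finite or infinite, under the continuous and the pointwise semantics. The bound may be given, common to all models, or dependent on the model.

Over infinite words with the continuous semantics, all three variants are $\Pi^1_1$-complete, already for Safety MTL. This corrects the earlier classification as $\Pi^0_1$- and $\Sigma^0_2$-complete, which we show to hold over finite words instead. With the pointwise semantics, the existence of a common bound is $\Sigma^0_1$-complete, which settles a question left open in that work. On the positive side, all three variants are decidable for Safety MTL over infinite words with the pointwise semantics. A single recurrence conjunct makes them undecidable again.

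## 1 The Cost of Recognizing Bounded Variability

A shortcut only helps those who know when they may take it. In real-time logic, one of the best shortcuts is to assume *variability bounded by $v/V$*: no interval of length $V$ contains more than $v$ events. Under this assumption, dense-time MTL becomes decidable [Wil94, FR08]. The assumption is harmless if the specification already implies it, so we would like to recognize such specifications.

There are three ways to ask the question about a formula $\phi$:

- $\mathit{BV}(v,V)$: are all models of $\phi$ bounded by the given $v/V$?
- $\mathit{BV}$: is there one bound for all models of $\phi$?
- $\mathit{BV}_{\mathrm{each}}$: does each model of $\phi$ have a bound of its own?

Furia and Spoletini [FS13] introduced the first two. They also pointed out that the third is different, but did not classify it.

For example, take the requirement that $p$ holds exactly when it holds one time unit later. If this is evaluated at all instants (the *continuous* semantics), its models are the words of period 1. Each is bounded, but there is no common bound. If it is evaluated only at events (the *pointwise* semantics), new events can keep appearing, and a single model can be unbounded.

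We prove the following classification. A class in the table means completeness under many-one reductions.

| Semantics | Words | Logic | $\mathit{BV}(v,V)$ | $\mathit{BV}$ | $\mathit{BV}_{\mathrm{each}}$ |
|---|---|---|---|---|---|
| continuous | infinite | MTL or Safety MTL | $\Pi^1_1$ | $\Pi^1_1$ | $\Pi^1_1$ |
| continuous | finite | MTL | $\Pi^0_1$ | $\Sigma^0_2$ | trivial |
| pointwise | infinite | MTL | $\Sigma^0_1$ † | $\Sigma^0_1$ | $\Sigma^0_1$ |
| pointwise | finite | MTL | decidable † | $\Sigma^0_1$ | trivial |
| pointwise | infinite | Safety MTL | decidable † | decidable | decidable |

The entries marked † are not claimed as new. The first two are stated in [FS13], and the third can be derived from [OW06b].

Section 5 proves the first four rows. It also proves a uniform boundedness principle for the pointwise semantics over infinite words: if each model has a bound, then one bound *eventually* holds in every model. Section 6 proves the last row. The first row contradicts the main theorem of [FS13], and Section 7 locates the gap in its proof.

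### 1.1 Related Work

The closest work is [FS13]. Its main theorem states that $\mathit{BV}(v,V)$ is $\Pi^0_1$-complete and $\mathit{BV}$ is $\Sigma^0_2$-complete over infinite words with the continuous semantics. For the pointwise semantics, it states that $\mathit{BV}$ is in $\Sigma^0_1$ and leaves the lower bounds open. For fragments, it gives sufficient conditions for a given bound. We refer throughout to the arXiv text. The abstract of the journal version also reports a degree typically below that of validity; we have not examined the body of that version.

Ouaknine and Worrell showed that pointwise satisfiability is decidable over finite words [OW07], undecidable over infinite words [OW06a], and decidable for Safety MTL [OW06b]. The last result does not decide whether a bound *exists*.

Our lower bounds build on the encoding of counters by Alur and Henzinger [AH93]. Restarting a faulty machine on a changing budget is Mayr's technique for lossy counter machines [May03], adapted to insertion errors in [OW06a, DL09]. Replacing recurrence by a guessed countdown is a standard treatment of fairness [AO83].

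Our upper bounds use the well-quasi-order on one-clock configurations of [OW07, LW08] and the breakpoints of [MH84]. Demri and Lazić [DL09] obtained a $\Pi^0_1$ bound for satisfiability of a logic on data words with related tools. Section 6 also uses the stacking of unit intervals from [ORW09] and Bojańczyk's unbounding quantifier [Boj04].

## 2 Timed Words and Bursts

A *timed word* over a finite set $\mathcal P$ of propositions is a nonempty sequence of *events* $(\sigma_0,t_0)(\sigma_1,t_1)\cdots$, with $\emptyset\ne\sigma_k\subseteq\mathcal P$ and real timestamps $0=t_0<t_1<\cdots$. In an infinite word the timestamps diverge.

Let $v,V$ be positive integers. An *$(n,V)$-burst* is a set of $n$ events within a closed interval of length $V$. A word is *bounded by $v/V$* if it has no $(v+1,V)$-burst. It is *bounded* if this holds for some $v,V$, and *unbounded* otherwise. When the bound is existentially quantified, we may take $V=1$.

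## 3 MTL and Its Safety Fragment

**Syntax.** Formulas are given by
$$\phi::=\top\mid p\mid\neg\phi\mid\phi_1\wedge\phi_2\mid \mathsf U_J(\phi_1,\phi_2),$$
where $J$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$, omitted when it is $[0,\infty)$. We write $\Diamond_J\phi=\mathsf U_J(\top,\phi)$, $\Box_J\phi=\neg\Diamond_J\neg\phi$, $\Diamond^+\phi=\phi\vee\Diamond\phi$ and $\Box^+\phi=\phi\wedge\Box\phi$. Unary operators bind most tightly and $\Rightarrow$ least tightly. The formula $\alpha$ is $\bigvee_{p\in\mathcal P}p$; it does not change when fresh propositions are added.

A formula belongs to *Safety MTL* if every until under an even number of negations has a bounded interval. Singular intervals are allowed.

**Semantics.** A proposition holds at $t$ if an event at time $t$ contains it. The formula $\mathsf U_J(\phi_1,\phi_2)$ holds at $t$ if $\phi_2$ holds at some instant $u>t$ with $u-t\in J$, and $\phi_1$ holds at all instants in $(t,u)$. In the *continuous* semantics the instants are all nonnegative reals, also for finite words. In the *pointwise* semantics they are the timestamps. A *model* satisfies the formula at time 0.

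**Complexity.** We use one known result about MTL: *pointwise satisfiability over finite words is decidable* [OW07]. That paper allows equal timestamps, which the conjunct $\Box^+\neg\Diamond_{=0}\top$ excludes.

**Two auxiliary formulas.** For fresh $q_1,\dots,q_n$, let $b_j=q_j\wedge\bigwedge_{i\ne j}\neg q_i$ and
$$\mathit{Burst}_{n,V}(\gamma)=\Diamond^+\Big(\gamma\wedge b_1\wedge\bigwedge_{2\le j\le n}\Diamond_{\le V}(\gamma\wedge b_j)\Big).$$
The $b_j$ exclude each other. So the events of a word can be decorated with the $q_j$ to satisfy this formula iff some $(n,V)$-burst consists of events satisfying $\gamma$. This gives the following, for either semantics and for finite or infinite words.

**Lemma 1.** *$\mathit{BV}(v,V)$ fails for $\phi$ iff $\phi\wedge\bigwedge_j\Box^+(q_j\Rightarrow\alpha)\wedge\mathit{Burst}_{v+1,V}(\top)$ is satisfiable.*

For fresh $g,g'$, define the Safety MTL formula
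$$\mathit{Grow}=\Box^+\Diamond_{\le2}(g\wedge g')\ \wedge\ \Box^+\big(g\Rightarrow\Diamond_{=1}(g\wedge\neg g')\big).$$
The *standard pattern* has $g$ exactly at the times $j+1/(i+2)$ for integers $j\ge i\ge0$, and $g'$ exactly at those with $j=i$.

**Lemma 2.** *Under either semantics, every word with the standard pattern satisfies $\mathit{Grow}$. In every model of $\mathit{Grow}$, the number of $g$-events in $(i,i+1)$ tends to infinity with $i$.*

*Proof.* The first statement is immediate. In any model, infinitely many events satisfy $g\wedge g'$. Each is followed by $g\wedge\neg g'$ at every positive integer distance. Hence they have distinct fractional parts, and each repeats forever. ∎

## 4 Counter Machines

**Definition 3.** A *counter machine* has finitely many locations, counters and *moves* $(\ell,\mathit{op},\ell')$, with source $\ell$ and target $\ell'$. The operation is $\mathtt{inc}\ c$ (always enabled), $\mathtt{dec}\ c$ (enabled if $c>0$) or $\mathtt{zero}\ c$ (enabled if $c=0$). A *state* is a location together with counter values. Computations start at $\ell_0$ with all counters zero. The machine is *deterministic* if no state enables two moves.

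### 4.1 Hard Problems about Counters

**Lemma 4.** *Let $M$ be a counter machine with a location $\ell_*$.*

- *(a) Whether some computation visits $\ell_*$ infinitely often is $\Sigma^1_1$-hard.*
- *(b) For deterministic $M$, whether the counters stay bounded is $\Sigma^0_1$-hard.*
- *(c) For deterministic $M$, whether $\ell_*$ is visited is $\Sigma^0_1$-hard. Whether the counters have a common bound over all finite computations ending in $\ell_*$ is $\Sigma^0_2$-hard.*

*Proof.* Part (a) is from [AH94]. Deterministic machines simulate Turing machines [Min67], and we can add a *step counter* that is incremented after every original move. With it, the counters stay bounded iff the machine halts, which gives (b).

For (c), take a machine with a step counter that enumerates the $e$-th r.e. set $W_e$ and visits $\ell_*$ once per element. The two questions become whether $W_e$ is nonempty and whether it is finite. These are $\Sigma^0_1$- and $\Sigma^0_2$-complete, respectively [Rog87]. ∎

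### 4.2 Exact and Faulty Encodings in MTL

We use a proposition for each move, a proposition for each counter, and a proposition $\mathit{sel}$. The *colours* are the counters and one more colour, $\mathit{free}$. We sometimes add *auxiliary moves*, which have only a source. Let $\mathit{tick}$ be the disjunction of all moves, and $\mathit{at}_\ell$ that of all moves with source $\ell$, auxiliary ones included. Let
$$\mathit{start}=\mathit{at}_{\ell_0}\wedge\Box_{(0,1)}\bigwedge_{\text{counters }c}\neg c .$$

*Block $i$* is the interval $[i,i+1)$. It *describes* the state whose location is the source of the move at time $i$, and in which $c$ equals the number of $c$-events in $(i,i+1)$. Both encodings consist of $\mathit{start}$ and the following clauses, each under $\Box^+$.

- **(E1)** At most one of the moves and colours holds, and $\neg(\mathit{sel}\wedge\mathit{tick})$.
- **(E2)** $\mathit{tick}\Rightarrow\Box_{(0,1)}\neg\mathit{tick}$, and $\mathit{sel}\Rightarrow\neg\mathsf U(\neg\mathit{tick},\mathit{sel})$.
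- **(E3)** For each move $\mu$ of $M$ with target $\ell'$:
$$\mu\Rightarrow\Diamond_{=1}\mathit{at}_{\ell'}\wedge\Box_{(0,1)}\bigwedge_{\text{colours }a}(a\wedge\neg\mathit{sel}\Rightarrow\Diamond_{=1}a).$$
- **(E4)** For each move $\mu$ of $M$, according to its operation:
$$\begin{aligned}
\mathtt{inc}\ c:&\quad\mu\Rightarrow\Diamond_{(0,1)}(\mathit{sel}\wedge\mathit{free}\wedge\Diamond_{=1}c),\\
\mathtt{dec}\ c:&\quad\mu\Rightarrow\Diamond_{(0,1)}(\mathit{sel}\wedge c\wedge\Diamond_{=1}\mathit{free}),\\
\mathtt{zero}\ c:&\quad\mu\Rightarrow\Box_{(0,1)}(\neg c\wedge\neg\mathit{sel}).
\end{aligned}$$

By (E2), at most one instant per block is selected. All clauses in this subsection are in Safety MTL.

**The exact encoding** uses the continuous semantics. Here $\mathit{free}$ abbreviates "no move and no counter holds". Call the resulting formula $\mathit{Exact}_M$. The variant $\mathit{Exact}^{\mathrm{fin}}_M$ has an auxiliary move $\mathit{stop}$ with source $\ell_*$, and the further clause $\mathit{stop}\Rightarrow\Box_{\ge1}\neg\alpha$.

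**Lemma 5.** *The models of $\mathit{Exact}_M$ describe exactly the infinite computations of $M$. The finite models of $\mathit{Exact}^{\mathrm{fin}}_M$ describe exactly the finite computations ending in $\ell_*$. A block describing a state with counter sum $s$ has $s+1$ or $s+2$ events.*

*Proof.* By (E2) and (E3), the ticks are at consecutive integers, and they cease only at $\mathit{stop}$. Every instant in the interior of a block has exactly one colour. By (E3), a move of $M$ copies this colouring to the next block, except at the selected instant. By (E4), the move is enabled and has the right effect.

Conversely, every computation can be laid out in this way, since an increment always finds a free instant. The events of a block are its tick, its counter events, and possibly one selected free instant. ∎

**The faulty encoding** uses the pointwise semantics and a deterministic $M$. Now $\mathit{free}$ is a proposition. A *token* is an event with a colour, and $\mathit{tok}$ is the disjunction of the colours. We add an auxiliary move $\mathit{stop}$ with source $\ell_0$. For each source $\ell$ of an increment, we add an auxiliary move $\mathit{reset}_\ell$ with source $\ell$. The formula $\mathit{Faulty}_M$ has two further clauses.

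- **(E5)** $\mathit{reset}_\ell\Rightarrow\Diamond_{=1}\mathit{start}\wedge\Box_{(0,1)}\big(\neg\mathit{free}\wedge(\mathit{tok}\wedge\neg\mathit{sel}\Rightarrow\Diamond_{=1}\mathit{tok})\big)$.
- **(E6)** $\mathit{stop}\Rightarrow\Box_{(0,1)}\neg\mathit{tok}$.

Thus $M$ runs on a budget of tokens. When the budget is exhausted, it may discard one token and restart. Nothing prevents new tokens from appearing.

**Lemma 6.**

- *(a) Suppose the counter sum of $M$ never exceeds $s\ge1$. In a model of $\mathit{Faulty}_M$, let $\mathit{start}$ hold at an integer time $i$, and let $\mathit{stop}$ hold then or later. Then the first such $\mathit{stop}$ is at an integer time $j$, and each of the blocks $i,\dots,j$ has one tick and at most $s$ tokens.*
- *(b) Suppose the counters of $M$ are unbounded. For every finite $X\subset(0,1)$, $\mathit{Faulty}_M$ has a finite model made of ticks and tokens only, whose tokens in block 0 are exactly at $X$, and whose last event is its only $\mathit{stop}$.*

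*Proof.* (a) Every move except $\mathit{stop}$ forces a tick one unit later, and (E2) forbids ticks in between. This gives the statements about $j$ and about ticks.

Cut the blocks $i,\dots,j$ into *phases*, ending a phase at each reset and at the stop. Each phase begins at $\ell_0$ with only free tokens. By (E3) and (E4), a move of $M$ gives every token a successor one unit later. So the number of tokens does not decrease within a phase. If it stays constant, the phase describes a prefix of the computation of $M$. By (E5), a reset loses at most one token.

Suppose a phase begins with $n\ge s$ tokens. By (E6), it ends with a reset. If its number of tokens stayed constant, its last block would describe a reachable state that enables an increment. That state has counter sum at most $s-1$, so a free token would remain, contradicting (E5). Hence the phase gains a token, and the next phase again begins with at least $n$ tokens. By induction the stop is never reached, a contradiction.

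So every phase begins with fewer than $s$ tokens. A phase that is followed by another therefore has at most $s$ tokens in each block. The last phase has none.

(b) Start with free tokens at $X$. If $X$ is empty, use $\mathit{stop}$. Otherwise simulate $M$ without adding tokens. Since the counters are unbounded, we reach an increment with no free token. Use a reset there, select one token, and copy all the others as free tokens. Continue in the same way with the smaller set. ∎

## 5 The Exact Complexity of Bounded Variability

An instance of the three problems consists of a formula and its set $\mathcal P$ of propositions. Over finite words $\mathit{BV}_{\mathrm{each}}$ is trivial, since every finite word is bounded.

**Theorem 7.**

1. *With the continuous semantics over infinite words, $\mathit{BV}(v,V)$, $\mathit{BV}$ and $\mathit{BV}_{\mathrm{each}}$ are $\Pi^1_1$-complete, both for MTL and for Safety MTL.*
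2. *With the continuous semantics over finite words, $\mathit{BV}(v,V)$ is $\Pi^0_1$-complete and $\mathit{BV}$ is $\Sigma^0_2$-complete.*
3. *With the pointwise semantics over infinite words, all three problems are $\Sigma^0_1$-complete.*
4. *With the pointwise semantics over finite words, $\mathit{BV}(v,V)$ is decidable and $\mathit{BV}$ is $\Sigma^0_1$-complete.*

*The upper bounds allow $v,V$ as input. The lower bounds hold for all fixed $v,V\ge1$.*

*Proof.* Lemmas 8 and 9 give item 1, and Lemma 10 gives item 2. Lemmas 11, 12 and 16 give items 3 and 4. ∎

### 5.1 The Continuous Semantics

**Lemma 8.** *Over infinite words, the three problems are in $\Pi^1_1$.*

*Proof.* Represent a word by a function $\mathbb N\to\mathbb N$ that lists its letters and approximates its timestamps. We show that satisfaction is arithmetical in this function.

Let $G=\{t_k+r: k\in\mathbb N,\ r\in\mathbb Q\}$. Call a set *simple* if it is a locally finite union of intervals with finite endpoints in $G$. Truth sets of formulas are simple (compare [AFH96]). This is clear for atoms and Boolean connectives. The truth set of $\mathsf U_J(\phi_1,\phi_2)$ is the union of the intervals
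$$[a,b)\cap\big((I\cap(a,b])-(J\setminus\{0\})\big),$$
where the subtraction is elementwise. Here $(a,b)$ ranges over the nonempty interiors of the maximal intervals of $\phi_1$, and $I$ over the maximal intervals of $\phi_2$. Infinitely many of these meet a bounded set only if $b=\infty$, $J$ is unbounded and there are infinitely many $I$. In that case their union for this $(a,b)$ is $[a,\infty)$.

Every nonempty simple set meets $G$. So, at an instant of $G$, both quantifiers in the semantics of until may be restricted to $G$. Satisfaction is therefore arithmetical.

Now $\mathit{BV}(v,V)$ and $\mathit{BV}_{\mathrm{each}}$ state that all words have an arithmetical property. Finally, $\mathit{BV}$ is $\exists v\,\mathit{BV}(v,1)$, and $\Pi^1_1$ is closed under number quantifiers [Rog87]. ∎

**Lemma 9.** *Over infinite words, the three problems are $\Pi^1_1$-hard for Safety MTL.*

*Proof.* For a fresh $d$, let
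$$\mathit{Timer}=\Box^+\Big(\mathit{tick}\wedge\neg\mathit{at}_{\ell_*}\Rightarrow\Box_{(0,1)}(\Diamond_{=1}d\Rightarrow d)\wedge\Diamond_{(0,1)}(d\wedge\neg\Diamond_{=1}d)\Big).$$
Consider the Safety MTL formula $\phi=\mathit{Exact}_M\wedge\mathit{Timer}\wedge\mathit{Grow}$.

In a model, the number of $d$-events in the interior of a block is finite. It strictly decreases after each block that is not at $\ell_*$. So the computation visits $\ell_*$ infinitely often.

Conversely, encode such a computation by Lemma 5. If block $i$ is $k\ge0$ steps before the next visit to $\ell_*$, put $d$ at the times $i+1/(j+1)$ for $1\le j\le k$. Add the standard pattern. Under the continuous semantics, these fresh propositions do not affect $\mathit{Exact}_M$, so we obtain a model of $\phi$.

By Lemma 2, all models of $\phi$ are unbounded. Hence each of the three problems has answer *yes* iff $\phi$ is unsatisfiable. Apply Lemma 4(a). ∎

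**Lemma 10.** *Over finite words, $\mathit{BV}(v,V)$ is $\Pi^0_1$-complete and $\mathit{BV}$ is $\Sigma^0_2$-complete.*

*Proof.* Fix a finite sequence of letters. The existence of timestamps that make it a model is a sentence in the decidable first-order theory of $(\mathbb R,+,<,0,1)$. So satisfiability is in $\Sigma^0_1$, and Lemma 1 gives both upper bounds.

The formula $\mathit{Exact}^{\mathrm{fin}}_M\wedge\mathit{Burst}_{v+1,V}(\top)$ is a yes-instance of $\mathit{BV}(v,V)$ iff it has no finite model, that is, iff $\ell_*$ is never visited. By Lemma 5, $\mathit{Exact}^{\mathrm{fin}}_M$ is a yes-instance of $\mathit{BV}$ iff the counters have a common bound over the computations ending in $\ell_*$. Apply Lemma 4(c). ∎

### 5.2 The Pointwise Semantics: Lower Bounds

Both reductions start from Lemma 4(b).

**Lemma 11.** *Over finite and over infinite words, $\mathit{BV}$ is $\Sigma^0_1$-hard for formulas $\psi\wedge\Diamond^+p$ with $\psi$ in Safety MTL.*

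*Proof.* Consider
$$\mathit{Faulty}_M\wedge\Box^+(\mathit{tick}\vee\mathit{tok})\wedge\Box^+(\mathit{stop}\Rightarrow\Box\neg\mathit{tok})\wedge\Diamond^+\mathit{stop}.$$
Suppose the counter sum of $M$ never exceeds $s\ge1$. By Lemma 6(a), each block up to the first stop has at most $s+1$ events. Afterwards there are only ticks, at least one unit apart. So all models are bounded by $(2s+2)/1$.

If the counters are unbounded, Lemma 6(b) gives finite models with arbitrarily many events in block 0. Appending $\mathit{stop}$ at every later integer gives infinite ones. ∎

**Lemma 12.** *Over infinite words, all three problems are $\Sigma^0_1$-hard for formulas $\psi\wedge\Box\Diamond p$ with $\psi$ in Safety MTL.*

*Proof.* Let $\phi$ be
$$\mathit{Faulty}_M\wedge\mathit{Grow}\wedge\Box^+\Big(\mathit{stop}\Rightarrow\Diamond_{=1}\big(\mathit{start}\wedge\Box_{(0,1)}(g\Rightarrow\mathit{tok})\big)\Big)\wedge\Box\Diamond\mathit{stop}.$$
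All its models are unbounded. It therefore suffices to show that $\phi$ is satisfiable iff the counters of $M$ are unbounded.

In a model, the ticks are exactly at the integers. By Lemma 2, the blocks that follow a stop contain arbitrarily many tokens. Each of them satisfies $\mathit{start}$ and precedes another stop. By Lemma 6(a), the counters are unbounded.

Conversely, let the counters be unbounded. Take the standard pattern and put $\mathit{stop}$ at time 0. One unit after each stop, superimpose the word of Lemma 6(b), taking for $X$ the fractional parts of the $g$-events in the block where that word begins. Events that carry only $g$ or $g'$ violate no clause of $\mathit{Faulty}_M$. The result is a model of $\phi$. ∎

### 5.3 The Pointwise Semantics: Upper Bounds

We cut models into finite pieces and record what each piece requires of the next.

**Labels and claims.** Write $\phi$ using literals, $\top$, $\bot$, $\wedge$, $\vee$, until, and *release*, where $\mathsf R_J(\psi_1,\psi_2)=\neg\mathsf U_J(\neg\psi_1,\neg\psi_2)$. A *label* is a nonempty $\sigma\subseteq\mathcal P$ together with a set of *listed* subformulas, such that:

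- listed literals are true in $\sigma$, and $\bot$ is not listed;
- a listed conjunction has both arguments listed;
- a listed disjunction has at least one argument listed.

For $\psi=\mathsf U_J(\psi_1,\psi_2)$, let $B_\psi$ and $C_\psi$ be the sets of labels that list $\psi_1$ and $\psi_2$, respectively. For $\psi=\mathsf R_J(\psi_1,\psi_2)$, let them be the sets of labels that do *not* list $\psi_1$ and $\psi_2$, respectively. In both cases, $A_\psi$ is the set of labels that list $\psi$.

An event at time $s$ with label in $A_\psi$ makes the *claim* $(\psi,s)$. The claim is *positive* for an until and *negative* for a release. A *witness* for it is an event at a time $t>s$, with $t-s\in J$ and label in $C_\psi$, such that all events in $(s,t)$ have labels in $B_\psi$.

An infinite labelled word is *correct* if its first label lists $\phi$, every positive claim has a witness, and no negative claim has one. In a correct word, every listed formula holds where it is listed, by induction on formulas. Conversely, listing the true subformulas turns a model into a correct word. So the correct words project exactly onto the infinite models of $\phi$.

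**Rounds.** Fix an integer $K\ge1$ that is at least every finite endpoint in $\phi$. A *configuration* is a finite set of claims with times in $[-K-1,0]$. If the label $a$ lists $\phi$, the claims it makes at time 0 form an *initial* configuration $\Gamma_a$.

A *segment* is a finite nonempty labelled word with positive timestamps. Its *duration* is its last timestamp. In a concatenation $zz'$, the segment $z'$ is shifted by the duration of $z$.

The claims of a pair $(\Gamma,z)$ are those in $\Gamma$ and those made by $z$. Witnesses are determined using the events of $z$. A claim $(\psi,s)$ is *open* if it has no witness and all events of $z$ after $s$ have labels in $B_\psi$. There is a *round* $\Gamma\xrightarrow{z}\Gamma'$ if $z$ has duration $\tau\ge1$ and:

- **(R1)** no negative claim has a witness;
- **(R2)** every positive claim in $\Gamma$ has a witness, and every positive claim made by $z$ has a witness or is open;
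- **(R3)** $\Gamma'=\{(\psi,\max(s-\tau,-K-1)):(\psi,s)\text{ is open}\}$.

**Lemma 13.**

*(a) Segments $z_1,\dots,z_n$ of duration at least 1 form consecutive rounds from $\Gamma$ iff the following hold in $(\Gamma,z_1\cdots z_n)$:*

- *no negative claim has a witness;*
- *the positive claims in $\Gamma$ have witnesses in $z_1$;*
- *those made by $z_i$, for $i<n$, have witnesses in $z_i$ or $z_{i+1}$;*
- *those made by $z_n$ have witnesses or are open.*

*The rounds then merge into a single round with segment $z_1\cdots z_n$ and the same target.*

*(b) If $z_1,z_2,\dots$ form an infinite sequence of rounds from $\Gamma_a$, then $(a,0)z_1z_2\cdots$ is correct. Every correct word can be cut in this way. Each cut may be put at any event that is at least one unit after the previous cut, and by which all positive claims open at the previous cut have been witnessed.*

*Proof.* Consider a claim that has no witness up to a cut. If it is not open there, an intervening label lies outside $B_\psi$, so it never has a witness. If it is open, its later witnesses are exactly those of its representative in (R3). The truncation at $-K-1$ is harmless, because all distances greater than $K$ agree on membership in $J$.

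Part (a) follows by induction on $n$. Part (b) follows by applying (a) to all prefixes. Time diverges because each round lasts at least one unit. A next cut always exists because only finitely many claims are open. ∎

**Comparing configurations.** A *retiming* is an increasing bijection $f$ of $\mathbb R$ with $f(0)=0$ and $f(x+1)=f(x)+1$. It preserves every comparison of a time difference with an integer. Write $\Gamma\sqsubseteq\Delta$ if $f(\Gamma)\subseteq\Delta$ for some retiming $f$.

Let $T$ be an integer and let $X_1,\dots,X_r\subseteq[-T,T)$ be finite. The *column* at $x\in[0,1)$ is $\{(i,j):j\in\mathbb Z,\ j+x\in X_i\}$. The *code* of the tuple consists of the column at 0, marked as the *head*, followed by the other nonempty columns in order. It is a word over a finite alphabet. A configuration is such a tuple, with one set for each temporal subformula.

Every finite increasing partial map of $(0,1)$ extends to a retiming. Hence $\Gamma\sqsubseteq\Delta$ iff the head of $\Gamma$ is included in that of $\Delta$, and the other columns of $\Gamma$ are included, in order, in distinct non-head columns of $\Delta$. By Higman's lemma [Hig52], $\sqsubseteq$ is a well-quasi-order. We use three standard consequences:

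- descending chains of downward closed sets stabilize;
- every infinite sequence has a member below infinitely many later members;
- every upward closed set is the upward closure of a finite set.

**Lemma 14.** *If $\Gamma\sqsubseteq\Delta$ and $\Delta\xrightarrow{z}\Delta'$, then $\Gamma\xrightarrow{z'}\Gamma'$ for some retimed copy $z'$ of $z$ and some $\Gamma'\sqsubseteq\Delta'$.*

*Proof.* Let $f(\Gamma)\subseteq\Delta$ and $z'=f^{-1}(z)$. Then $f$ maps the claims of $(\Gamma,z')$ to claims of $(\Delta,z)$. Witnesses and openness correspond in both directions, so (R1) and (R2) hold.

Let $\tau$ and $\tau'=f^{-1}(\tau)\ge1$ be the two durations. The retiming $h(x)=f(x+\tau')-\tau$ sends $s-\tau'$ to $f(s)-\tau$ and fixes $-K-1$. Thus $h(\Gamma')\subseteq\Delta'$. ∎

**Lemma 15.** *Let $Z_1\supseteq Z_2\supseteq\cdots$ be sets of segments closed under retimings. Let $D_n$ be the set of configurations that start $n$ consecutive rounds with segments in $Z_n$, and let $D=\bigcap_nD_n$. Then $D$ is downward closed and equals $D_N$ for some $N$. For every $n$, each member of $D$ has a round into $D$ with segment in $Z_n$.*

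*Proof.* The sets $D_n$ descend, and they are downward closed by Lemma 14. So they stabilize at some $N$. For $n\ge N$, a member of $D=D_{n+1}$ has a round with segment in $Z_{n+1}\subseteq Z_n$ to a member of $D_n=D$. Smaller $n$ follow by inclusion. ∎

**Lemma 16.** *Over finite words, $\mathit{BV}(v,V)$ is decidable and $\mathit{BV}$ is in $\Sigma^0_1$. Over infinite words, all three problems are in $\Sigma^0_1$.*

*Proof.* The finite case follows from Lemma 1 and [OW07]. For infinite words, consider the condition
$$\text{for every }n,\ D_n\text{ contains an initial configuration.}\tag{1}$$
By Lemma 15, it yields an infinite sequence of rounds from an initial configuration whose $n$-th segment lies in $Z_n$. We make two choices of $Z_n$ and apply Lemma 13(b).

- If $Z_n$ contains all segments, then (1) holds iff $\phi$ is satisfiable.
- If $Z_n$ contains the segments with an $(n,1)$-burst, then (1) holds iff $\phi$ has an unbounded model. Indeed, an unbounded model has $(n,1)$-bursts arbitrarily late, so it can be cut with one in every segment.

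For both choices, we can decide whether $D_n$ contains an initial configuration. Use one proposition per label, and markers $r_0,\dots,r_n$. An untimed formula says that each event has exactly one label and one marker, that the first label lists $\phi$, and that the markers spell a word in $r_0r_1^+\cdots r_n^+$. Add the following under $\Box^+$, for $0\le i<n$, reading sets of labels as disjunctions:
$$\begin{array}{ll}
r_i\wedge\neg\Diamond r_i\Rightarrow\Diamond_{\ge1}r_{i+1},\\
A_\psi\Rightarrow\neg\mathsf U_J(B_\psi,C_\psi)&\text{for each release }\psi,\\
A_\psi\wedge r_i\Rightarrow\mathsf U_J\big(B_\psi,C_\psi\wedge(r_i\vee r_{i+1})\big)&\text{for each until }\psi,\\
A_\psi\wedge r_n\Rightarrow\mathsf U_J(B_\psi,C_\psi)\vee\Box B_\psi&\text{for each until }\psi.
\end{array}$$
For the second choice, also add $\mathit{Burst}_{n,1}(r_i)$ for $1\le i\le n$. By Lemma 13(a), the result has a finite model iff $D_n$ contains an initial configuration. This is decidable by [OW07].

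So (1) is a $\Pi^0_1$ condition. The second choice puts $\mathit{BV}_{\mathrm{each}}$ in $\Sigma^0_1$. The first, with Lemma 1, does the same for $\mathit{BV}(v,V)$, and hence for $\mathit{BV}$. ∎

The same argument gives the uniform boundedness principle.

**Theorem 17.** *With the pointwise semantics over infinite words, every model of $\phi$ is bounded iff there is an $N$ such that every model of $\phi$ has only finitely many $(N,1)$-bursts.*

*Proof.* A word with finitely many $(N,1)$-bursts is bounded. Conversely, take $N$ from Lemma 15 for the second choice of $Z_n$ above. A model with infinitely many $(N,1)$-bursts has them arbitrarily late. So $D_N=D$ contains an initial configuration. Then (1) holds, and $\phi$ has an unbounded model. ∎

## 6 Bounded Variability in the Safety Fragment

This section assumes the pointwise semantics and infinite words.

**Theorem 18.** *With the pointwise semantics over infinite words, $\mathit{BV}(v,V)$, $\mathit{BV}$ and $\mathit{BV}_{\mathrm{each}}$ are decidable for Safety MTL. Hence, given $V$, one can compute the least $v$ such that $v/V$ bounds all models, or report that none exists.*

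*Proof.* The yes-instances are recursively enumerable by Lemma 16. Lemma 19 gives certificates for the no-instances, and Lemma 21 shows that these can be searched effectively. ∎

By Lemma 12, the theorem fails for all three problems once a conjunct $\Box\Diamond p$ is allowed. For $\mathit{BV}$, a conjunct $\Diamond^+p$ is enough, by Lemma 11.

### 6.1 Certificates of High Variability

Let $\phi$ be in Safety MTL, and put $V=1$ for the problems without a given bound. Choose $K$ greater than $V$ and than every finite endpoint in $\phi$.

In any word, shrink every gap between consecutive events that exceeds $K$ to exactly $K$. This preserves divergence, the truth of $\phi$, and all $(n,V)$-bursts. We may therefore replace $\phi$ by $\phi\wedge\Box^+\Diamond_{\le K}\top$ without changing the answers.

An *$m$-round* is a round of duration at most $m$, and a *short* round is a $2K$-round. Every correct word can now be cut into short rounds: cut at the first event at distance at least $K$ from the previous cut. All untils have intervals within $[0,K]$, so Lemma 13(b) applies. A closed unit interval meets at most two segments. Hence a word whose segments have at most $n$ events is bounded by $(2n+1)/1$.

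An *invariant* is a pair $(m,E)$, where $m$ is a positive integer and $E$ is a downward closed set of configurations, each of which has an $m$-round into $E$. A configuration *pumps* if it has $m$-rounds into $E$ with arbitrarily many events. Both properties persist when $m$ is increased.

**Lemma 19.**

- *(a) $\mathit{BV}(v,V)$ fails iff, for some invariant, some initial $\Gamma_a$ has an $m$-round into $E$ with a segment $z$ such that $(a,0)z$ contains a $(v+1,V)$-burst.*
- *(b) $\mathit{BV}$ fails iff, for some invariant, some initial configuration pumps.*
- *(c) $\mathit{BV}_{\mathrm{each}}$ fails iff, for some invariant, some initial configuration has an $m$-round into $E$ and every member of $E$ pumps.*

*Proof.* **Sufficiency.** A round from an initial configuration into $E$ can be continued forever, and so gives a model by Lemma 13(b). In (a), this model contains the burst. In (b), we obtain models with arbitrarily many events in $[0,m]$. In (c), we continue with an $n$-th round of at least $n$ events, for each $n$, and obtain an unbounded model.

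For necessity, call a configuration *reachable* if zero or more rounds lead to it from an initial one. Let $L$ be the set of configurations that start an infinite sequence of short rounds. By Lemma 14, $(m,L)$ is an invariant for every $m\ge2K$.

**Necessity in (a).** Cut a correct word containing the burst into short rounds. Merge enough initial rounds to cover the burst. Take $E=L$ and $m$ large enough.

**Necessity in (b).** As there is no common bound, for each $n$ some reachable $\Gamma_n$ has a short round into $L$ with at least $n$ events. Some $\Gamma_j$ lies below infinitely many $\Gamma_n$. By Lemma 14, $\Gamma_j$ has short rounds into $L$ with arbitrarily many events. Merge each of them with one fixed sequence of rounds leading to $\Gamma_j$. Take $E=L$ and $m$ large enough.

**Necessity in (c).** We first show that there is an integer $m$ with the following property:

> $(*)$ For every $n$, some reachable configuration starts $n$ consecutive $m$-rounds with at least $n$ events each.

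Let $F$ be the set of configurations that start an infinite sequence of short rounds with no bound on the number of events per round. It is downward closed by Lemma 14, and it contains an initial configuration. For reachable $\Gamma\in F$ and $r\ge1$, let $k(\Gamma,r)$ be the least length of a sequence of short rounds from $\Gamma$ into $F$ whose last round has at least $r$ events.

*Case 1: all $k(\Gamma,r)$ are at most some $k_0$.* Merge a shortest sequence for $r=n$ into one round. Its target is again reachable and in $F$, so we can repeat this $n$ times. Thus $(*)$ holds with $m=2Kk_0$.

*Case 2: the numbers $k(\Gamma,r)$ are unbounded.* In a shortest sequence $\Gamma_0\to\cdots\to\Gamma_k$, the configurations $\Gamma_0,\dots,\Gamma_{k-1}$ have distinct codes. Otherwise $\Gamma_i\sqsubseteq\Gamma_j$ for some $i<j<k$. Lemma 14 would then replay the last $k-j$ rounds from $\Gamma_i$, and give a shorter sequence into $F$.

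Fix $n$, and let $p$ be the number of temporal subformulas. Call a configuration *small* if it has at most $pn$ claims. Small configurations have only finitely many codes. So a sufficiently long shortest sequence contains $n(K+1)$ consecutive rounds, none of whose targets is small. Divide them into $n$ groups of $K+1$ rounds.

A group lasts at least $K+1$ units. All claims older than the group that survive it are therefore recorded at time $-K-1$. If the group has $e$ events, its target thus has at most $p(e+1)$ claims. As the target is not small, $e\ge n$. Merging each group gives $(*)$ with $m=2K(K+1)$.

Now apply Lemma 15, with $Z_n$ the set of segments of duration at most $m$ with at least $n$ events. Then $(m,D)$ is an invariant, and all members of $D$ pump. By $(*)$, the set $D=D_N$ contains a reachable configuration. Merge the rounds leading to it with one further round into $D$, and increase $m$ to cover the merged round. ∎

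### 6.2 Checking the Certificates

The conditions of Lemma 19 concern only a bounded stretch of time. Consider the logic over $([-T,T),<,+1,0)$, with $+1$ as a binary relation, that quantifies over points and over *finite* sets. We add the quantifier $\mathbb UX.\chi$, which means that $\chi$ holds for finite sets $X$ of arbitrarily large size.

**Lemma 20.** *Given an integer $T$ and a sentence of this logic, its truth is decidable.*

*Proof.* Treat points as singletons. We show by induction that the truth of a formula depends only on the code of its free variables, and that the satisfying codes form an effectively regular language. This is immediate for atomic formulas and Boolean connectives.

For $\exists X$, delete the entries of $X$ from every column, and erase the non-head columns that become empty. This is a homomorphism, so it preserves regularity. By density of the reals, every code that projects onto the code of a given tuple is realized by some choice of $X$.

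For $\mathbb UX$, take a finite automaton for the satisfying codes. With the other sets fixed, $X$ can be arbitrarily large iff their code has arbitrarily long accepted preimages. By pumping, this holds iff some accepting run on a preimage visits a state that lies on a nonempty cycle of erased columns. The words with such a run form an effectively regular language, and we take its image. ∎

**Lemma 21.** *Each of the three conditions in Lemma 19 is semidecidable.*

*Proof.* Every downward closed set has the form
$$E=\{\Gamma:\Delta_1\not\sqsubseteq\Gamma,\ \dots,\ \Delta_r\not\sqsubseteq\Gamma\},$$
and is determined by the codes of the $\Delta_i$. Enumerate all $m$ and all finite lists of codes of configurations. For each choice, we express the required properties in the logic of Lemma 20, with $T=m+K+2$.

A configuration is a tuple of finite sets. So is a segment, with one set for each label. Comparisons of time differences with integer constants are first-order definable. Hence so are witnesses, openness, (R1), (R2), and the presence of a $(v+1,V)$-burst.

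The target $\Gamma'$ of a round, shifted forward by the duration $\tau$, is first-order definable by (R3). Suppose $\Delta_i$ has $l$ non-head columns. Then $\Delta_i\sqsubseteq\Gamma'$ says that there are points $\tau=x_0<x_1<\dots<x_l<\tau+1$ whose integer translates, as prescribed by the columns of $\Delta_i$, lie in the corresponding sets of the shifted target. This is first-order too.

We can therefore express that $z$ is the segment of an $m$-round from $\Gamma$ into $E$. Being an invariant adds the set quantifiers $\forall\Gamma\,\exists z$. Pumping adds the quantifier $\mathbb U$ on the set of timestamps of $z$. Lemma 20 decides the resulting sentences. ∎

## 7 Discussion: The Role of the Semantics

**The earlier classification.** No $\Pi^1_1$-hard set is arithmetical, so Lemma 9 refutes both upper bounds in Section 5.1 of [FS13]. The procedure given there reports a violation of $v/V$ when a truncation of the formula to a bounded interval has a model with a burst. However, a model of the truncation need not extend to an infinite model of the formula. The $\Sigma^0_2$ bound relies on this procedure. The two hardness statements remain true, and Lemma 10 shows that the stated degrees are exact over finite words.

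**Satisfiable formulas.** Some of our reductions produce unsatisfiable yes-instances. This can be avoided by adding the disjunct $\Box^+(\alpha\Rightarrow\Box_{\le V}\neg\alpha)$, with $\alpha$ taken over all propositions of the instance. It is a satisfiable Safety MTL formula whose models are bounded by $1/V$, so no answer changes. The lower bounds of Theorem 7 thus also hold for formulas known to be satisfiable.

**Limits of uniform boundedness.** Theorem 17 fails under the continuous semantics, as the periodic example of Section 1 shows. Under the pointwise semantics, "finitely many bursts" cannot be improved to "no bursts". Every model of $\Box_{\ge1}\Box_{\le1}\bot$ is bounded, yet block 0 may contain any number of events.

## 8 Conclusions

Over infinite words with the continuous semantics, recognizing bounded variability is $\Pi^1_1$-complete, even for safety specifications. The pointwise semantics brings all three questions down to $\Sigma^0_1$. Within that semantics and over infinite words, Safety MTL admits an exact analysis despite its singular intervals: we can decide whether a bound exists and compute the best one. Our procedure comes with no complexity bound, and finding one remains open.
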